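# RevisitBoost: Anytime Prediction with Minimax Optimal Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

SpeedBoost runs each weak predictor only on examples of small margin and, unlike a cascade, may return to examples it has skipped. We determine how much computation this can save under the weak learning assumption. For every schedule of predictor costs and fractions of data evaluated, we find the minimax error exponent over all filtering rules. One boosting algorithm, using only margin filters, attains it at all stopping times simultaneously. For small edges the optimal predictor is four times cheaper than AdaBoost, greedy filtering gains a factor of two, and an anytime cascade gains nothing. We also find the exact tradeoff between ensemble size and average cost. For a single class of weak predictors, this tradeoff disappears if the budget is known in advance.

## 1 Introduction

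A detector scanning an image rarely needs to spend equal effort on every patch, and it may not know when it will be interrupted. For such settings, Grubb and Bagnell [4] pair each weak predictor with a *margin filter*, giving updates of the form

$$f_t(x)=f_{t-1}(x)+\alpha_t\,\mathbf 1(|f_{t-1}(x)|<\theta_t)\,h_t(x).$$

In a cascade [17], a skipped example is gone for good, whereas here it returns once the threshold passes its margin. Their evidence that this helps is experimental. Their guarantee, like the stronger one of Hu et al. [5], concerns refitted combinations from a fixed dictionary and does not compare filtering rules.

We ask what the ability to revisit examples is worth, and whether margin filters are the best way to use it. Our answer is a formula for the best guaranteed error, given the class of predictors used at each stage and the fraction of data it touches. For one class of unit cost and small edge $\gamma$, the worst-case error at average cost $T$ behaves as follows.

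| Predictor | Error |
|---|---|
| AdaBoost, or the best cascade whose error tends to zero | $e^{-\gamma^2T/2}$ |
| SpeedBoost.MP with margin filters (in the sense of Section 4.3) | $e^{-\gamma^2T}$ |
| RevisitBoost, which no filtering rule improves on | $e^{-2\gamma^2T}$ |

The full saving requires a larger ensemble. Suppose AdaBoost needs $n$ rounds to reach a given small error. Running each weak predictor on the least confident fraction $\pi\le1/2$ of the data reaches that error with

$$\text{average cost}\approx\frac{n}{4(1-\pi)},\qquad\text{ensemble size}\approx\frac{n}{4\pi(1-\pi)}.\tag{1}$$

No anytime predictor improves on this curve. In particular, half of the evaluations can be removed without enlarging the ensemble, and no more than half.

The optimal size of an unfiltered ensemble was found by Freund [2], and AdaBoost [3] attains the same exponent. We borrow from that work, and from drifting games [12], the use of potentials and of independent voters as a hard instance. Reyzin [9] lowers cost by sampling from an ensemble. WaldBoost [15] sets permanent exit thresholds by sequential testing. Kalman and Moscovich [6] compute optimal permanent stopping rules for a given majority vote evaluated in random order. Our problem differs in that the ensemble and its filters are designed together and must be accurate at every stopping time.

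The first and last exponents in the table are those of fixed-length testing [1] and sequential testing [18]. The closest result in that literature is due to Lalitha and Javidi [7], who attain the sequential exponent at a known budget by occasionally running a second phase. Our lower bound applies a two-phase comparison at every intermediate stage. The resulting curve resembles Sahai's bound for feedback coding with fixed delay [11]. These results assume independent observations, while our upper bound assumes only weak learning.

Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 works out three consequences. Section 5, which does not depend on Section 4, proves the minimax formula and the tradeoff.

## 2 Filtered Prediction Framework

An *instance* consists of a distribution over examples $(x,y)\in\mathcal X\times\{\pm1\}$ and classes $\mathcal H_1,\dots,\mathcal H_J$ of predictors $h:\mathcal X\to[-1,1]$. Class $j$ has evaluation cost $\tau_j>0$ and a known *edge* $\gamma_j\in(0,1)$, meaning that

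$$\sup_{h\in\mathcal H_j}\mathbb E[w\,y\,h(x)]\ge\gamma_j\,\mathbb E[w]\quad\text{for every bounded }w(x,y)\ge0.\tag{2}$$

All errors and costs refer to this distribution, which may be a training sample. Implied constants depend only on the edges and costs, and on any schedule parameters held fixed.

A *filtered predictor* runs in stages $t=1,2,\dots$, and stage $t$ is assigned a class $j_t$. On each example, the stage either does nothing or evaluates one member of that class. This choice, and the label reported afterwards, may depend arbitrarily on private random bits and on the outputs already computed for that example. Only evaluations are charged. Cascades and margin filters are special cases.

The *load* $\pi_t$ is the probability that stage $t$ performs an evaluation, and the sequence $(j_t,\pi_t)$ is the *profile*. We reserve the index $j$ for classes and abbreviate $\tau_{j_t}$ to $\tau_t$, and likewise for other class parameters. After $t$ stages the error is $\varepsilon_t$ and the average cost is $T_t=\sum_{i\le t}\pi_i\tau_i$. We call $t$ the *size*. It also bounds the number of evaluations on any one example.

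For a class of edge $\gamma$, let $\xi\in\{\pm1\}$ have mean $\gamma$, and put

$$\ell=\ln\frac{1+\gamma}{1-\gamma},\qquad D=\gamma\ell,\qquad\psi(s)=-\ln\mathbb E e^{-s\ell\xi}=-\ln(\cosh s\ell-\gamma\sinh s\ell).$$

The function $\psi$ is strictly concave and satisfies $\psi(s)=\psi(1-s)$, $\psi(0)=0$ and $\psi'(0)=D$. Also $|\psi'|\le\ell$ and $|\psi''|\le\ell^2$, so

$$sD-s^2\ell^2/2\le\psi(s)\le sD.\tag{3}$$

As $\gamma\to0$ we have $D\sim2\gamma^2$ and $\psi(s)\sim2\gamma^2s(1-s)$. AdaBoost's error bound is $(1-\gamma^2)^{t/2}=e^{-t\psi(1/2)}$ [3]. We write $\bar\ell=\max_j\ell_j$.

Given a profile, define $K_t=\sum_{i\le t}\pi_iD_i$ and $\Psi_t(s)=\sum_{i\le t}\psi_i(s)$, and let

$$L_{k,t}=\max_{s\in[0,1]}\big[sK_k+\Psi_t(s)-\Psi_k(s)\big],\qquad L_t=\min_{0\le k\le t}L_{k,t}.\tag{4}$$

We will show that the minimax error is $\exp(-L_t\pm O(\sqrt{t\ln(t+1)}))$. Informally, a typical example has gathered log-odds $K_k$ by stage $k$. Given those odds and an evaluation at every later stage, the best decision still errs with probability about $e^{-L_{k,t}}$. The worst $k$ is the bottleneck.

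## 3 RevisitBoost

Algorithm 1 evaluates each weak predictor on the least confident examples. Ties are broken by an independent uniform number attached to each example, so that any load can be met exactly. The algorithm requires $\pi_t\ge t^{-2}$. Raising a profile to this floor adds $O(1)$ to its total cost and cannot decrease $L_t$.

With $\phi_t\in\{0,1\}$ denoting the filter, the updates use

$$c_t(s)=e^{\psi_t(s)}\sinh(s\ell_t),\qquad m_t(s)=\exp\big(\phi_t\,[\psi_t(s)-s\ell_t\,y\,h_t(x)]\big).$$

---

**Algorithm 1** RevisitBoost

**Given:** a profile $(j_t,\pi_t)$ with $\pi_t\ge t^{-2}$, revealed one stage at a time

Let $f_0=0$, and let $B_0(s)=1$ for every example and every $s\in[0,1]$.

**for** $t=1,2,\dots$ **do**

1. Let $\phi_t$ select the fraction $\pi_t$ of examples with smallest $|f_{t-1}|$.
2. Let $w_t=\phi_t\left[\int_0^1c_t(s)B_{t-1}(s)\,ds+\frac{c_t(1)\,e^{-yf_{t-1}}}{t+1}\right]$.
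3. Find $h_t\in\mathcal H_{j_t}$ with $\mathbb E[w_t\,y\,h_t]\ge\gamma_t\mathbb E[w_t]-2^{-t}$.
4. Let $f_t=f_{t-1}+\ell_t\phi_th_t$.
5. Let $B_t(s)=m_t(s)B_{t-1}(s)+\frac{1+e^{-yf_t}}{(t+1)(t+2)}$.

**end for**

---

Step 3 is one call to the weak learner, and is possible by (2). The quantities $B_t$ and $w_t$ are needed only in training. At prediction time we apply the stored thresholds and report the sign of $f_t$.

The weights can be read as the stakes of a gambler who bets that the weak predictors will underperform on a given example. The gambler mixes over bet sizes $s$, as in Robbins' method of mixtures [10], and over starting times, as in Shiryaev's change detection statistic [14]. Step 3 prevents the gamblers from profiting on average, so few examples can have a long run of bad predictions.

## 4 Case Studies

In this section there is one class, of unit cost. The first two studies apply Theorems 5.4 and 5.5. The third is a direct analysis.

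### 4.1 Three Load Profiles

**Constant load.** Fix $s\in[1/2,1)$ and use the load $\pi=\psi(s)/(sD)$, which is at most one by (3). Then $sK_k+(t-k)\psi(s)=t\psi(s)$ for every $k$. Hence

$$\ln(1/\varepsilon_t)\ge(1-o(1))\,t\psi(s)=(1-o(1))\,sD\,T_t.$$

As $\gamma\to0$ we have $\pi\to1-s$, which gives (1).

**Vanishing load.** Let $\pi_t=t^{-1/4}$. For each $s\in(0,1)$, all but finitely many stages have $s\pi_iD\le\psi(s)$. Thus $L_t\ge(1-o(1))K_t$. Since $K_t$ has order $t^{3/4}$, we obtain $\ln(1/\varepsilon_t)\ge(1-o(1))DT_t$. Theorem 5.4 with $k=t$ shows that no filtered predictor guarantees more than $DT_t+O(\ln(2+T_t))$. This is Wald's exponent [18].

**A known budget.** Use load one for $n$ stages, and then the floor until $t=\lceil nD/\psi(1/2)\rceil$. The cost is at most $n+1$. In (4), take $s=1$ for $k\ge n$ and $s=1/2$ for $k<n$. This gives $L_t\ge nD$. So at one chosen budget, Wald's cost and AdaBoost's size are attained together, in analogy with [7]. Theorem 5.6 shows that this cannot happen at all budgets.

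### 4.2 Cascades

A cascade never evaluates an example again after skipping it. On the instance of Section 5.3, finitely many evaluations leave bounded posterior odds. Discarding a positive fraction of examples at any stage therefore leaves a positive error forever.

Consequently, a cascade with $\varepsilon_t\to0$ on that instance has all loads equal to one. Theorem 5.4 with $k=0$ then gives $\ln(1/\varepsilon_t)\le T_t\,\psi(1/2)+O(\sqrt{T_t})$, which is AdaBoost's exponent.

### 4.3 Greedy Filtering

Consider SpeedBoost.MP [4] with loss $R_t=\mathbb E e^{-yf_t}$, starting point $f_0=0$, and $\pm1$-valued predictors. For each nonempty margin filter $\phi$, a weak learner returns a predictor with edge at least $\gamma$ under the weights $\phi e^{-yf}$. The algorithm takes the candidate and step size with the largest decrease in loss per unit cost. Let $\kappa(\gamma)=1-\sqrt{1-\gamma^2}$.

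**Proposition 4.1.** *(a) For every such weak learner and every $k$,*

$$\sum_{i>k}(T_i-T_{i-1})\,\varepsilon_{i-1}\le e^{-2\kappa(\gamma)T_k}/\kappa(\gamma).$$

*(b) Let $\gamma\le0.1$ and $\gamma'=\gamma+2\gamma^2$. For every $n$ there are a distribution and such a weak learner for which $T_t=t$ and $\varepsilon_t\ge(1-\gamma'^2)^n/10$ for all $t\le n$.*

*Proof.* (a) Let $M_i$ be the largest conditional mean loss of a margin filter after stage $i$, and let $u=\min|f_i|$. The widest filter gives $M_i\ge R_i$, and the narrowest gives $M_i\ge e^{-u}$. A misclassified example has loss at least $e^u$, so $\varepsilon_i\le M_iR_i$.

A step of size $\ell/2$ removes at least a fraction $\kappa=\kappa(\gamma)$ of the loss inside any filter. The greedy choice therefore satisfies

$$R_{i-1}-R_i\ge\kappa M_{i-1}(T_i-T_{i-1}).$$

It follows that $R_k\le e^{-\kappa T_k}$, and that $\kappa(T_i-T_{i-1})\varepsilon_{i-1}\le R_k(R_{i-1}-R_i)$ for $i>k$. Summing over $i$ proves (a).

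(b) Take a nonatomic distribution with deterministic labels, and allow all measurable predictors. Let $\alpha=\frac12\ln\frac{1+\gamma'}{1-\gamma'}$, and fix a set $E$ of mass $\eta=(1-\gamma'^2)^n/10$. We maintain the following for $t\le n$:

- $R_t=(1-\gamma'^2)^{t/2}$, and $E$ carries at most $0.3$ of the loss.
- For some multiple $v_t$ of $\alpha$, the margin $yf_t$ is $-v_t$ on $E$. Elsewhere it is $v_t$ (the upper group) or $v_t-2\alpha$ (the lower group).

Initially all margins are zero and $v_0=0$. Afterwards $v_t>0$, because $R_t<1$ and $v_t$ will move only in steps of $\alpha$.

On the full filter, the learner returns a predictor of one of two types. The first is correct exactly on $E$ and part of the lower group. The second is correct exactly on the lower group and part of the upper group. Between them they achieve every weighted accuracy in $[0.3,0.7]$, so the learner can make the edge exactly $\gamma'$. The best step is then $\alpha$, with gain $\kappa(\gamma')R_t$. It preserves the margin pattern, with $v_{t+1}=v_t-\alpha$ or $v_t+\alpha$ respectively.

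The only other possible margin filter is the lower group alone. There the learner returns edge exactly $\gamma$, for a gain per unit cost of $\kappa(\gamma)e^{2\alpha-v_t}\le\kappa(\gamma)e^{2\alpha}R_t$. Since $\kappa(\gamma')/\kappa(\gamma)\ge(1+2\gamma)^2>e^{2\alpha}$, the full filter wins.

Finally, $0.7R_t\le e^{2\alpha-v_t}$. For $t<n$, the new share of the loss on $E$ is therefore

$$\frac{\eta e^{v_{t+1}}}{R_{t+1}}\le\frac{\eta e^{3\alpha}}{0.7R_{t+1}^2}\le\frac{e^{3\alpha}}7<0.3.$$

The invariant holds, and $E$ remains misclassified. □

Both parts give the exponent $(1+O(\gamma))\gamma^2$, with (a) bounding the error integrated over later budgets. Part (b) uses an adversarial weak learner and makes no claim about exhaustive search over the class.

## 5 Theoretical Analysis

We first bound the gamblers' wealth. We then show that serving the least confident examples first spreads information almost evenly. Together these facts give the upper bound, which we match on a single instance.

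### 5.1 The Potential

Write $z_n=yf_n(x)$ for the margins of Algorithm 1. For $k\le n$ define

$$M_{k,n}(s)=(1+e^{-z_k})\prod_{i=k+1}^nm_i(s)=(1+e^{-z_k})\exp\Big(-s(z_n-z_k)+\sum_{i=k+1}^n\phi_i\psi_i(s)\Big).$$

Fix a stage $t\ge1$, and set

$$Q=3e(1+2t\bar\ell)(t+1)(t+2),\qquad\lambda=\ln\big(Q(t+1)^4\big),\qquad\Delta=\bar\ell\sqrt{2t\lambda}+2\lambda.$$

**Lemma 5.1.** *For $0\le k\le n\le t$, we have $\mathbb E\max_{s\in[0,1]}M_{k,n}(s)\le Q$.*

*Proof.* Let

$$W_n=\int_0^1B_n(s)\,ds+\frac{1+e^{-z_n}}{n+2},$$

so that $W_0=2$. Because $\psi_n(1)=0$, we have $e^{-z_n}=e^{-z_{n-1}}m_n(1)$. Step 5 then gives

$$W_n-W_{n-1}=\int_0^1B_{n-1}(s)\,(m_n(s)-1)\,ds+\frac{e^{-z_{n-1}}(m_n(1)-1)}{n+1}.$$

For $u\in[-1,1]$, convexity gives

$$e^{-s\ell u}\le\cosh s\ell-u\sinh s\ell=e^{-\psi(s)}-(u-\gamma)\sinh s\ell.$$

Thus $m_n(s)-1\le-\phi_nc_n(s)(yh_n-\gamma_n)$, and so $W_n-W_{n-1}\le-w_n(yh_n-\gamma_n)$. By Step 3, $\mathbb EW_n\le3$.

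Unrolling Step 5 gives $B_n=\sum_{k\le n}M_{k,n}/((k+1)(k+2))$. Therefore $\mathbb E\int_0^1M_{k,n}(s)\,ds\le3(t+1)(t+2)$.

The function $\ln M_{k,n}(s)$ is $2t\bar\ell$-Lipschitz in $s$. So $M_{k,n}$ is within a factor $e$ of its maximum on an interval of length $1/(1+2t\bar\ell)$, and the lemma follows. □

Let $I_n=\sum_{i\le n}\phi_iD_i$ be the information spent on an example, so that $\mathbb EI_n=K_n$. Call an example *regular* if

$$z_n-z_k\ge I_n-I_k-\Delta\quad\text{for all }0\le k\le n\le t.\tag{5}$$

**Lemma 5.2.** *The irregular examples have probability at most $(t+1)^{-2}$.*

*Proof.* If (5) fails for $(k,n)$, then (3) gives $\ln M_{k,n}(s)\ge s\Delta-s^2t\bar\ell^2/2$. At $s=\min\{1,\sqrt{2\lambda/(t\bar\ell^2)}\}$ this is at least $\lambda$. By Lemma 5.1 and Markov's inequality, this has probability at most $Qe^{-\lambda}=(t+1)^{-4}$. There are at most $(t+1)^2$ pairs. □

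### 5.2 Margins of Skipped Examples

A regular example may have been evaluated much less often than average. The next lemma shows that its margin still reflects the average information $K_n$.

**Lemma 5.3.** *Every regular example has $z_n\ge K_n-4\Delta-2\bar\ell$ for all $n\le t$. Every example skipped at a stage $k\le t$, regular or not, has $|z_k|\ge K_k-4\Delta-3\bar\ell$.*

*Proof.* Take two regular examples, and mark the quantities of the second with primes. We claim that

$$I'_n\le z_n+4\Delta+\bar\ell.\tag{6}$$

Let $k\le n$ be the last stage that evaluated the second example but not the first. If there is none, then $I_n'\le I_n\le z_n+\Delta$ and we are done.

Otherwise, the filter guarantees $|z'_{k-1}|\le|z_{k-1}|$. Regularity gives $z_{k-1}\ge-\Delta$, and hence $|z_{k-1}|\le z_{k-1}+2\Delta$. So

$$I'_{k-1}\le z'_{k-1}+\Delta\le z_{k-1}+3\Delta.$$

In stages $k+1,\dots,n$, the second example is evaluated only when the first is. So

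$$I'_n-I'_{k-1}\le\bar\ell+I_n-I_{k-1}\le\bar\ell+z_n-z_{k-1}+\Delta.$$

Adding the two bounds proves (6).

Now average over the second example. The right side of (6) is nonnegative, and irregular examples contribute at most $t\bar\ell/(t+1)^2\le\bar\ell$ to $\mathbb EI_n$. This proves the first statement.

For the second, $\pi_k\ge t^{-2}>(t+1)^{-2}$, so stage $k$ evaluates some regular example. A skipped example is at least as confident as that one. Therefore

$$|z_k|=|z_{k-1}|\ge K_{k-1}-4\Delta-2\bar\ell\ge K_k-4\Delta-3\bar\ell.\qquad\square$$

### 5.3 A Lower Bound for Arbitrary Filters

In the *independent instance*, $y$ is uniform and class $j$ consists of infinitely many coordinates $x_{j,1},x_{j,2},\ldots\in\{\pm1\}$. The variables $yx_{j,n}$ have mean $\gamma_j$ and are independent of each other and of $y$.

For bounded $w$, Bessel's inequality gives $\mathbb E[w(yx_{j,n}-\gamma_j)]\to0$ as $n\to\infty$, so (2) holds. The population must be infinite for a bound valid at all $t$, since AdaBoost eventually makes no errors on a finite sample.

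**Theorem 5.4.** *On the independent instance, every filtered predictor satisfies, for all $0\le k\le t$,*

$$\ln(1/\varepsilon_t)\le L_{k,t}+\bar\ell\sqrt{2(t-k)}+\ln(4K_k+8)+2.$$

*Proof.* Draw independent signs $\xi_i$ of mean $\gamma_i$, independently of $y$. Let $\chi_i$ indicate that stage $i$ evaluates a coordinate not yet seen on this example. We may assume that such an evaluation returns $y\xi_i$, since this preserves the joint law of the label and the observations.

After $k$ stages the posterior log-odds are $yZ$, where $Z=\sum_{i\le k}\chi_i\ell_i\xi_i$. Each $\chi_i$ is determined before $\xi_i$ is drawn, so $\mathbb EZ\le K_k$ and $\mathbb Ee^{-Z}=1$. As $|Z|\le Z+e^{-Z}$, we get $\mathbb E|Z|\le K_k+1$. With $u=K_k+2$, Markov's inequality gives $\Pr(|Z|\le u)\ge1/u$.

Now reveal all of $\omega=(y\xi_i)_{k<i\le t}$, which can only help the predictor. Let $P_\pm$ be the law of $\omega$ given $y=\pm1$. By symmetry, on the event $|Z|\le u$ the conditional Bayes error is at least $\frac12\sum_\omega\min(P_+,e^{-u}P_-)$. Hence

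$$\varepsilon_t\ge\frac1{2u}\sum_\omega\min\big(P_+(\omega),e^{-u}P_-(\omega)\big).\tag{7}$$

We bound this sum by the tilting argument of [13]. Define

$$X=u+\sum_{k<i\le t}\ell_i\omega_i,\qquad g(s)=su+\Psi_t(s)-\Psi_k(s),\qquad P_s=e^{g(s)-sX}P_+.$$

Then $P_s$ is a product distribution under which $X$ has mean $g'(s)$ and variance at most $(t-k)\bar\ell^2$. Since $e^{-u}P_-=e^{-X}P_+$, the sum in (7) equals

$$e^{-g(s)}\,\mathbb E_{P_s}\exp\big(\min\{sX,(s-1)X\}\big).$$

Let $s$ maximize $g$ on $[0,1]$. As $g'(0)>0$, either $g'(s)=0$, or $s=1$ and $g'(1)\ge0$. By Chebyshev's inequality, $|X-g'(s)|\le\bar\ell\sqrt{2(t-k)}$ with probability at least $1/2$. In both cases, the minimum on this event is at least $-\bar\ell\sqrt{2(t-k)}$. Finally $g(s)\le L_{k,t}+2$, and substituting into (7) completes the proof. □

### 5.4 Uniformly Anytime Optimality

**Theorem 5.5 (Minimax error).** *Fix any profile.*

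*(a) On every instance, Algorithm 1 with loads $\max(\pi_t,t^{-2})$ has, for all $t$, cost at most $T_t+O(1)$ and error*

$$\varepsilon_t\le\exp\big(-L_t+O(\sqrt{t\ln(t+1)})\big).$$

*(b) On the independent instance, every filtered predictor with this profile has $\varepsilon_t\ge\exp(-L_t-O(\sqrt t))$ for all $t$.*

*Proof.* Part (b) is Theorem 5.4 at the minimizing $k$. For (a), we may assume that the profile already satisfies the floor.

Take an example with $z_t\le0$. Let $k$ be the last stage up to $t$ that skipped it, or $k=0$ if there is none. In either case $|z_k|\ge K_k-4\Delta-3\bar\ell$, by Lemma 5.3, and the example is evaluated at all of the stages $k+1,\dots,t$. Let $s$ attain $L_{k,t}$.

If $z_k\ge0$, then

$$\ln M_{k,t}(s)\ge s|z_k|+\Psi_t(s)-\Psi_k(s).$$

If $z_k<0$, the factor $1+e^{-z_k}$ and the symmetry of $\psi$ give

$$\ln M_{k,t}(1-s)\ge|z_k|-(1-s)|z_k|+\Psi_t(s)-\Psi_k(s),$$

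which is the same bound. So every misclassified example has

$$\max_{k\le t}\ \max_{s\in[0,1]}\ \ln M_{k,t}(s)\ge L_t-4\Delta-3\bar\ell.$$

Lemma 5.1, Markov's inequality and a union bound over $k$ give

$$\varepsilon_t\le(t+1)\,Q\,\exp(-L_t+4\Delta+3\bar\ell).\qquad\square$$

It remains to choose the profile. Call a pair $(a,b)$ *attainable* if every instance has a filtered predictor with

$$T_t\le(a+o(1))\ln(1/\varepsilon_t)\quad\text{and}\quad t\le(b+o(1))\ln(1/\varepsilon_t)\qquad\text{as }t\to\infty.$$

Thus $a$ and $b$ are the cost and the size needed per unit of $\ln(1/\varepsilon)$, wherever the predictor is stopped.

**Theorem 5.6 (Cost against size).** *The pair $(a,b)$ is attainable if and only if there are $s\in[1/2,1)$ and reals $0\le u_j\le n_j$ with*

$$s\sum_ju_jD_j\ge1,\qquad\sum_jn_j\psi_j(s)\ge1,\qquad\sum_ju_j\tau_j\le a,\qquad\sum_jn_j\le b.\tag{8}$$

*Algorithm 1 attains every such pair. For one class, the optimal pairs are $\big(\tau/(sD),\,1/\psi(s)\big)$ for $s\in[1/2,1)$.*

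*Proof.* Suppose (8) holds, and let $n=\sum_jn_j$. Interleave the classes so that class $j$ takes $tn_j/n+O(1)$ of the first $t$ stages, each with load $u_j/n_j$. For every $k\le t$,

$$sK_k+\Psi_t(s)-\Psi_k(s)\ge k/n+(t-k)/n-O(1).$$

Theorem 5.5 gives $\ln(1/\varepsilon_t)\ge t/n-o(t)$ at cost at most $at/n+O(1)$. So $(a,b)$ is attained.

Conversely, take a predictor attaining $(a,b)$ on the independent instance. By Theorem 5.5(b), its profile satisfies $t\le(b+o(1))L_t$ and $T_t\le(a+o(1))L_t$. Since $L_t\le K_t=O(t)$, both $L_t$ and $K_t$ have order $t$. Let

$$\sigma=\liminf_{t\to\infty}L_t/K_t\in(0,1],\qquad s=\max(\sigma,1/2).$$

For each class, divide its number of stages and its total load up to stage $t$ by $L_t$. Pass to a subsequence along which $L_t/K_t\to\sigma$ and these ratios converge, to $n_j$ and $u_j$ respectively. Then $u_j\le n_j$, the last two inequalities of (8) hold, and $s\sum_ju_jD_j=s/\sigma\ge1$.

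If $s=1/2$, the second inequality of (8) follows from $L_t\le L_{0,t}=\Psi_t(1/2)$. Otherwise fix $r\in(1/2,\sigma)$ and let

$$\beta=\limsup_{t\to\infty}L_t/\Psi_t(r)\in(0,\infty).$$

We will show that $\beta\le1$. This gives $\sum_jn_j\psi_j(r)\ge1$, and letting $r\uparrow s$ gives the second inequality. It also forces $s<1$, since $\psi_j(1)=0$.

For large $k$ we have $rK_k\le L_k$. Hence $K_k\le\beta\Psi_k(r)/r+o(t)$ uniformly over $k\le t$. It follows that $L_t\le\max_{v\in[0,1]}g_k(v)+o(t)$ for each $k\le t$, where $g_k$ is the concave function

$$g_k(v)=v\beta\Psi_k(r)/r+\Psi_t(v)-\Psi_k(v).$$

The derivative $g_k'(r)$ is negative at $k=0$, is positive and of order $t$ at $k=t$, and changes by $O(1)$ when $k$ increases by one. So some $k$ has $|g_k'(r)|=O(1)$, and this $k$ has $t-k=\Omega(t)$. By concavity,

$$L_t\le g_k(r)+o(t)=\beta\Psi_t(r)-(\beta-1)\big(\Psi_t(r)-\Psi_k(r)\big)+o(t).$$

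If $\beta>1$, this gives $L_t\le\beta\Psi_t(r)-\Omega(t)$ for all large $t$, contradicting the definition of $\beta$.

For one class, the smallest solution of (8) at a given $s$ is $u_1=1/(sD)$ and $n_1=1/\psi(s)$. It satisfies $u_1\le n_1$ by (3). □

Theorem 5.5 says that, however computation is divided among stages and classes, the current margin is all that a filter needs in order to achieve the optimal worst-case exponent. Theorem 5.6 adds that a fixed mixture of classes, each with its own constant load, is optimal among all schedules. A solution of (8) may have $u_j=0<n_j$. In that case a predictor too expensive to run on any constant fraction of the data still shortens the ensemble, by being applied only to the very hardest examples.
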